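# Stochastic collocation with one sample per coefficient via the transformed $\ell_1$ penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider Legendre expansions of total degree $k$ in $d$ variables, with $N$ basis functions, sampled at $M\le N$ independent nodes. The nodes follow the Chebyshev measure, or the uniform measure if $k\le d$. We prove that if $s+1\le(1-\varepsilon)M$, then with probability at least $1-1/N$ every $s$-sparse expansion is bounded by its largest sample times $\Gamma=\exp((\varepsilon^{-1}\log 4N)^C)$, where $C$ is an absolute constant. The sample size contains no logarithm and no coherence factor.

Consequently, global transformed $\ell_1$ (TL1) minimization with parameter $a$ exactly recovers a fixed $s$-sparse expansion from about $s$ samples, and all of them from about $2s$, provided that the nonzero coefficients exceed $\Gamma a$ in modulus. Both counts are asymptotically optimal, whereas uniform recovery by $\ell_1$ minimization needs order $s\log(N/s)$ samples. We also treat noise, non-sparse targets and the adaptive choice of $a$. We do not give an efficient algorithm for the global minimization.

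**Key words.** Uncertainty quantification, stochastic collocation, transformed $\ell_1$ minimization, sampling inequality, sparse Legendre expansion

## 1. Introduction

A basic task in uncertainty quantification is to compute a sparse generalized polynomial chaos (gPC) approximation from few runs of an expensive model. An expansion with $s$ terms needs at least $s$ runs. The guarantees for stochastic collocation via $\ell_1$ minimization [14, 19] ask for many more. They rest on the restricted isometry property (RIP), which is known to hold with order $H^2s\log^2 s\log N$ random samples when the basis is bounded by $H$ [1, 8]. Universal sampling discretization [4] has the same logarithms. For Legendre polynomials, $H^2$ grows exponentially with the dimension or the degree.

Nonconvex penalties are meant to close this gap. Guo, Li and Liu [6] applied the TL1 penalty, studied by Zhang and Xin [20], to stochastic collocation. In their experiments it needs fewer samples than $\ell_1$. Their theorem, stated for uniform nodes and $k\le d$, asks for order $3^ks\log^3 s\log N$ samples, and they note that their estimates show no advantage over $\ell_1$.

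Sample sizes proportional to $s$ are known in other settings: for Gaussian matrices [2, 17], for a known subspace with nodes adapted to it [3], and for Prony-type methods with exact, specially structured data [13]. For independent nodes and an unknown support, the obstacle is that a sparse polynomial can be exponentially small on most of the cube. For general bounded orthonormal systems, localization makes such a result false. For example, the first $s=2^n$ Walsh functions span the step functions on $s$ cells, and $O(s)$ random samples leave a cell empty with high probability.

This paper makes two contributions. The first is a sampling inequality (Theorem 4.1). For Chebyshev nodes in any dimension and degree, and for uniform nodes when $k\le d$, about $(1+\varepsilon)s$ samples control all $s$-sparse Legendre expansions, with a constant that is quasi-polynomial in $N$. A direct argument gives a constant exponential in the degree, which suffices when $k\le d$. The main work is to remove this dependence. To our knowledge, the inequality for Chebyshev nodes is new even for one arbitrary fixed support.

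The second contribution is the resulting theory of global TL1 minimization. It recovers expansions whose coefficients are large compared with $a$ from the asymptotically smallest possible number of samples (Theorem 4.3). With an adaptive parameter, it matches best $s$-term approximation up to a quasi-polynomial factor (Theorem 4.4).

The proof uses the fact that the Legendre differential operator is both local and diagonal in the basis. Such operators also drive Nazarov's proof of Turán's lemma [11] and the generalized Prony method [13]. We borrow Newman's rational functions [12], Landau's trace argument [9] and sample compression [10]. Our dimension bound for derivatives was suggested by the subspace designs of [7]. A covering lemma (Lemma A.8) makes the argument uniform over supports.

Section 2 sets up the problem and Section 3 collects preliminaries. Section 4 contains the main results, and Section 5 shows in which respects they are sharp. Section 6 concludes. The sampling inequality is proved in Appendix A.

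## 2. gPC expansion and problem setup

Let $d,k\ge1$, $\Lambda=\{\alpha\in\mathbb N_0^d:|\alpha|\le k\}$ and $N=\#\Lambda=\binom{d+k}{k}$. Then $N>\max(d,k)$ and $N\ge2^{\min(d,k)}$. On $[-1,1]^d$, let $w$ be the uniform probability measure and $\mu$ the product Chebyshev (arcsine) measure. Let $\Phi_\alpha$ be the Legendre polynomials, orthonormal for $w$, and write
$$p_x=\sum_{\alpha\in\Lambda}x_\alpha\Phi_\alpha,\qquad x\in\mathbb R^N.$$
Unmarked norms are Euclidean or operator norms. Since $\|\Phi_\alpha\|_\infty\le\prod_i(\alpha_i+1)\le N$,
$$\|x\|\le\|p_x\|_\infty\le N\|x\|_1\le N^2\|x\|_\infty. \tag{2.1}$$
For $S\subset\Lambda$, we write $\mathbb R^S$ for the vectors supported in $S$ and $x_S$ for the restriction of $x$ to $S$. The vector $x_{[r]}$ keeps $r$ entries of $x$ of largest modulus.

Given nodes $z^1,\dots,z^M$, the measurement matrix is $A=(\Phi_\alpha(z^j))_{j,\alpha}$.

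**Condition 2.1.** We have $M\le N$, the nodes are independent, and either (a) they have law $\mu$, or (b) they have law $w$ and $k\le d$.

The TL1 penalty with parameter $a>0$ is
$$P_a(x)=(1+a)\bar P_a(x),\qquad \bar P_a(x)=\sum_\alpha\frac{|x_\alpha|}{a+|x_\alpha|}.$$
For data $b$ and a tolerance $\eta\ge0$, we study
$$\min_{y\in\mathbb R^N}P_a(y)\quad\text{subject to}\quad\|Ay-b\|\le\eta. \tag{2.2}$$
Minimizers are always global. Throughout,
$$0<\varepsilon\le\tfrac12,\qquad L=\varepsilon^{-1}\log(4N),\qquad\Gamma=\exp(L^C).$$
The constants $C$, $c$ and those in $O(\cdot)$ are absolute unless stated otherwise. They may change between statements.

## 3. Preliminaries

### 3.1. Standard sparse recovery

**Theorem 3.1** ([5, Theorem 10.11]). *Let $B\in\mathbb R^{M\times N}$. If every $2s$-sparse $x$ minimizes $\|y\|_1$ subject to $By=Bx$, then $M\ge s\log(N/4s)/\log 9$.*

### 3.2. Restricted isometry property

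We apply the following result to an auxiliary matrix, at a sparsity level much smaller than $M$.

**Theorem 3.2** (see [5, Theorem 12.32]). *Let $\phi_1,\dots,\phi_M$, $M\le N$, be independent copies of a random vector $\phi\in\mathbb R^N$ with $\mathbb E\phi\phi^T=I$ and $\|\phi\|_\infty\le H$. Let $\delta,\xi\in(0,1)$ and*
$$M\ge C\delta^{-2}H^2s\,\big(\log^4(4N)+\log(1/\xi)\big).$$
*Then, with probability at least $1-\xi$, all $s$-sparse $y$ satisfy $\sum_j\langle\phi_j,y\rangle^2\ge(1-\delta)M\|y\|^2$.*

### 3.3. Constrained TL1 minimization

**Lemma 3.3.** *(i) We have $\bar P_a(x)\le\|x\|_0$, and at most $(1+\varepsilon/2)\bar P_a(x)$ entries of $x$ exceed $2a/\varepsilon$ in modulus.*

*(ii) If (2.2) is feasible, it has a minimizer. Every minimizer has at most $M$ nonzero entries.*

*Proof.* For (i), each entry contributes less than $1$, and each entry above $2a/\varepsilon$ contributes more than $(1+\varepsilon/2)^{-1}$.

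For (ii), suppose that the columns of $A$ on the support of $y$ are dependent. Along a corresponding null direction, $P_a$ is nonnegative and strictly concave until an entry vanishes. So we can remove an entry and decrease $P_a$ without changing $Ay$. It therefore suffices to minimize over feasible vectors whose active columns are independent, and these form a compact set. $\square$

## 4. Recovery of gPC coefficients via TL1 minimization

**Theorem 4.1 (Sampling inequality).** *Assume Condition 2.1 and $s+1\le(1-\varepsilon)M$. Fix $x^0\in\mathbb R^N$ with $\|x^0\|_0\le M$. With probability at least $1-1/N$,*
$$\|x\|\le\Gamma\max_{1\le j\le M}|p_x(z^j)| \tag{4.1}$$
*for all $x=y+tx^0$ with $\|y\|_0\le s$ and $t\in\mathbb R$. In particular, (4.1) holds for all $s$-sparse $x$.*

The proof is in Appendix A. The extra direction $x^0$ allows a fixed target to be recovered from $s$ rather than $2s$ samples.

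### 4.1. Recovery properties

Put $r=\lfloor(1-\varepsilon/2)M\rfloor-1$. In this section we use Theorem 4.1 with $(r,\varepsilon/2)$ in place of $(s,\varepsilon)$, and call its constant $\Gamma_0$.

**Theorem 4.2 (Noisy recovery).** *Assume Condition 2.1 and fix $x\in\mathbb R^N$. With probability at least $1-1/N$ the following holds. Whenever*
$$\bar P_a(x)+1\le(1-\varepsilon)M\quad\text{and}\quad\|Ax-b\|\le\eta,$$
*every minimizer $\hat x$ of (2.2) satisfies*
$$\|\hat x-x\|\le\Gamma(a+\eta).$$
*With the same probability, this holds simultaneously for all $x$ and $a$ with $2\bar P_a(x)+1\le(1-\varepsilon)M$.*

*Proof.* We have $\bar P_a(\hat x)\le\bar P_a(x)$. By Lemma 3.3, both vectors have at most $r$ entries above $2a/\varepsilon$. Take $x^0=x_{[r]}$. By (2.1) and (4.1),
$$\|\hat x_{[r]}-x_{[r]}\|\le\Gamma_0\,(2\eta+4N^2a/\varepsilon).$$
The discarded entries add at most $4\sqrt Na/\varepsilon$.

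Under the second hypothesis, the two vectors together have at most $r$ entries above $2a/\varepsilon$. Keep only those entries and argue in the same way with $x^0=0$. $\square$

**Theorem 4.3 (Noiseless recovery).** *Assume Condition 2.1 and $s+1\le(1-\varepsilon)M$. Fix an $s$-sparse $x$, and let $b=Ax$ and $\eta=0$. With probability at least $1-1/N$, $x$ is the unique minimizer of (2.2) for every*
$$0<a\le\Gamma^{-1}\min_{x_\alpha\ne0}|x_\alpha|.$$
*If $2s+1\le(1-\varepsilon)M$, then with the same probability this holds simultaneously for all $s$-sparse $x$.*

*Proof.* Work on the event of Theorem 4.2. Let $\hat x$ be a minimizer, $h=\hat x-x$ and $S=\operatorname{supp}x$. Since $Ah_S=-Ah_{S^c}$, Theorem 4.2 and (4.1) give a number $\Gamma_1=\exp(L^{O(1)})$ with
$$\|h\|\le\Gamma_1a,\qquad\|h_S\|_1\le\Gamma_1\|h_{S^c}\|_1.$$
Suppose that $|x_\alpha|\ge3\Gamma_1a$ on $S$. The function $t/(a+t)$ has derivative at most $1/(4\Gamma_1^2a)$ for $t\ge2\Gamma_1a$, and it is at least $t/(2\Gamma_1a)$ for $0\le t\le\Gamma_1a$. Hence
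$$0\ge\bar P_a(\hat x)-\bar P_a(x)\ge\frac{\|h_{S^c}\|_1}{2\Gamma_1a}-\frac{\|h_S\|_1}{4\Gamma_1^2a}\ge\frac{\|h_{S^c}\|_1}{4\Gamma_1a}.$$
Thus $h=0$. $\square$

**Remark 4.1.** Theorem 4.1 of [6] states a bound $\|\hat x-x\|\le C_0s^{-1/2}P_a(x-x_{[s]})$ with no restriction on the size of $x$. Some restriction is needed. If $x$ is a null vector of the matrix, then $\hat x=0$, and the right side stays bounded as $x$ is scaled up. We do not use that bound.

### 4.2. Adaptive choice of the parameter

The adaptive method of [6] tries several values of $a$ and keeps the solution with the fewest entries above a tolerance. We analyze a variant that fixes the number of entries and compares the tolerances. Let $f$ be continuous on the cube, let $b_j=f(z^j)$, and define the computable score
$$E(y)=\|y-y_{[r]}\|_\infty+\|Ay-b\|.$$

**Algorithm 1.** For each $a$ in a finite set $\mathcal C\subset(0,\infty)$, take a minimizer of (2.2) with $\eta=a$, skipping infeasible problems. Return the minimizer $\hat x$ with the smallest score.

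**Theorem 4.4 (Recovery of non-sparse functions).** *Assume Condition 2.1 and $s+1\le(1-\varepsilon)M$. Fix $f$ and put $\sigma=\min_{\|x\|_0\le s}\|f-p_x\|_\infty$. With probability at least $1-1/N$,*
$$\|f-p_y\|_\infty\le\Gamma\,(E(y)+\sigma)\qquad\text{for all }y\in\mathbb R^N, \tag{4.2}$$
*and the output of Algorithm 1 satisfies $\|f-p_{\hat x}\|_\infty\le\Gamma a$ for every $a\in\mathcal C$ with $a\ge\sqrt M\sigma$.*

*Proof.* Let $x^0$ attain $\sigma$. Then
$$\|y_{[r]}-x^0\|\le\Gamma_0\big(N^2\|y-y_{[r]}\|_\infty+\|Ay-b\|+\sigma\big),$$
and (4.2) follows from (2.1). If $a\ge\sqrt M\sigma$, then $x^0$ is feasible. By Lemma 3.3, the minimizer for this $a$ has score at most $2a/\varepsilon+a$. So does $\hat x$. $\square$

Inequality (4.2) applies to any vector, including the output of the DCA-TL1 iteration used in [6, 20].

**Corollary 4.5.** *Fix $d$, and let $f$ be analytic in a neighborhood of the cube. Suppose that its best $n$-term Legendre error in $L^2(w)$ is*
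$$\sigma_n(f)=\exp\big(-(c_f+o(1))n^\vartheta\big),\qquad c_f>0,\quad0<\vartheta\le1.$$
*Use $M$ independent Chebyshev nodes, $k=M^2$, $\varepsilon=1/\log M$ and $\mathcal C=\{2^{-i}:0\le i\le M^2\}$. Then, as $M\to\infty$, with probability at least $1-M^{-2}$,*
$$\|f-p_{\hat x}\|_{L^2(w)}=\exp\big(-(c_f+o(1))M^\vartheta\big).$$

*Proof.* Take $s=\lfloor(1-\varepsilon)M\rfloor-1\sim M$. Truncating the Legendre series of $f$ at degree $k$ gives a uniform error $O(e^{-ck})$, with constants depending on $f$. By (2.1), $\sigma\le N^2\sigma_s(f)+O(e^{-cM^2})$. Since $\log\Gamma$ is bounded by a power of $\log M$, Theorem 4.4 gives the upper bound. The lower bound holds because $\hat x$ has at most $M$ terms. $\square$

## 5. Examples

### 5.1. The number of samples

By Lemma 3.3, TL1 minimization cannot return a vector with $s$ nonzero entries if $M<s$. If $M<2s\le N$, two $s$-sparse vectors have the same data. So both counts in Theorem 4.3 are asymptotically optimal.

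Whether $x$ is an $\ell_1$ minimizer depends only on its signs. By Theorem 3.1, if $M=O(s)$, $s\ge2$ and $N/s$ is large, then for any nodes $\ell_1$ minimization fails on some $s$-sparse vector with entries in $\{0,\pm1\}$. Under Condition 2.1, TL1 minimization with $a=1/\Gamma$ recovers all such vectors with probability at least $1-1/N$ once $2s+1\le(1-\varepsilon)M$.

### 5.2. The constant cannot be bounded

Suppose that (4.1) holds for all $2t$-sparse vectors with some constant $\Gamma_*$. Put $n=\lfloor N/t\rfloor$ and $H^2=\|A\|_F^2/(MN)$. Take $t$ disjoint groups of $n$ indices, and consider the $(2n)^t$ vectors with one entry $\pm1$ in each group and zeros elsewhere.

By Markov's inequality, at least half of them satisfy $\|Ax\|\le2H\sqrt{tM}$. Each agrees in at least $t/2$ groups with at most $2^t(2n)^{t/2}$ of them. So that half contains at least $\frac12(n/2)^{t/2}$ vectors at mutual distance at least $\sqrt t$. Their images are $\sqrt t/\Gamma_*$-separated in $\ell_\infty$. Comparing volumes gives
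$$1+H\Gamma_*\ge c\,(n/2)^{t/(2M)}.$$
Here $\mathbb EH^2=1$ for uniform nodes, and $\mathbb EH^2\le(C\log(k+2))^d$ for Chebyshev nodes by [15, Theorem 7.3.3]. Up to this normalization, a power of $N/s$ is unavoidable when $M=O(s)$.

### 5.3. Uniform nodes at high degree

The restriction on $k$ in Condition 2.1(b) cannot simply be dropped. This is the known instability of uniform sampling; see [18].

Let $d=1$, $k\ge s$ and $s\le M\le\lambda s$. For fixed small $h>0$, with probability tending to one, at most $hM$ nodes lie in $(1-h,1]$. Multiply the monic polynomial vanishing at those nodes by the Chebyshev polynomial of degree $\lfloor s/2\rfloor$ for $[-1,1-h]$. The product has degree less than $s$ and is at most $2^{hM}$ in modulus at all nodes. Its maximum modulus on $[1-h/2,1]$ is at least $\frac12(1+\sqrt h)^{\lfloor s/2\rfloor}(h/8)^{hM}$. If $h$ is small in terms of $\lambda$, the ratio grows exponentially in $s$.

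## 6. Conclusion

Under Condition 2.1, global TL1 minimization needs asymptotically one sample per coefficient for a fixed sparse target, provided that $a$ is small relative to the coefficients. The logarithmic and coherence factors leave the sample size, at the price of a quasi-polynomial stability constant. The constant we obtain is too large for numerical use. We do not know whether $N^{C(\varepsilon)}$ suffices, or whether an efficient algorithm can work at this sample size.

## Appendix A. Proof of Theorem 4.1

For a point $z$ of the cube, put
$$|x|_{z,m}=\max_{|\beta|\le m}|\partial^\beta p_x(z)|.$$
By (2.1) and the Markov brothers' inequality,
$$|x|_{z,m}\le N^{2m+2}\|x\|. \tag{A.1}$$

Suppose that $p_x$ is tiny at all nodes, and let $J$ be the set of nodes where some derivative of low order is not tiny. We show that $x$ is close to one of a few subspaces of dimension less than $|J|$, determined by the nodes outside $J$. It is unlikely that such a subspace contains a polynomial with a zero near almost every node of $J$.

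The events about the nodes that occur below are semialgebraic, hence measurable.

### A.1. Near zeros and the case of low degree

Here $\nu$ denotes either $\mu$ or $w$.

**Lemma A.1.** *For every $x$, $m\ge1$ and $0<\rho<1$,*
$$\nu\{z:|p_x(z)|<\rho^m|x|_{z,m}\}\le N^4\sqrt\rho.$$

*Proof.* At such a point, some derivative $q=\partial^\beta p_x$ and some $i$ satisfy $|q(z)|<\rho|\partial_iq(z)|$. There are at most $Nd$ relevant pairs $(\beta,i)$. Fix one, and fix the variables other than $z_i$. Since $\partial_iq/q=\sum_\zeta(z_i-\zeta)^{-1}$, the point $z_i$ is within $k\rho$ of one of at most $k$ roots $\zeta$. An interval of length $2k\rho$ has measure at most $\sqrt{k\rho}$ under either marginal. Finally, $Ndk\sqrt{k\rho}\le N^4\sqrt\rho$. $\square$

**Lemma A.2.** *Fix a subspace $V\subset\mathbb R^N$, a number $u>0$, and $\rho>0$ with $N^5\sqrt\rho\le1$. Let $z^1,\dots,z^n$ be independent with law $\nu$, where $n>\dim V$. The probability that some $v\in V$ with $\|v\|\le1$ satisfies*
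$$|p_v(z^j)|\le u\quad\text{and}\quad|v|_{z^j,m}>N^2\rho^{-m}u\qquad\text{for all }j\le n$$
*is at most $2^n(N^5\sqrt\rho)^{n-\dim V}$.*

*Proof.* A compact set in a finite-dimensional space contains a basis of its span in which all its elements have coefficients of modulus at most one. Indeed, take a basis of maximal volume and use Cramer's rule.

Apply this to the evaluations at $z^1,\dots,z^n$, viewed as functionals on $V$. We obtain a set $J_0$ of at most $\dim V$ indices. Apply it again to
$$\mathcal K=\{v'\in V:\|v'\|\le1,\ |p_{v'}(z^j)|\le u\text{ for }j\in J_0\}.$$
We obtain at most $N$ vectors $v_i\in\mathcal K$, which depend only on the nodes in $J_0$.

If $v$ exists, then $v\in\mathcal K$. For every $j\notin J_0$, all $v_i$ satisfy $|p_{v_i}(z^j)|\le Nu$, and some $v_i$ satisfies $|v_i|_{z^j,m}>N\rho^{-m}u$. By Lemma A.1, $z^j$ lies in a set of measure at most $N^5\sqrt\rho$ that is determined by the nodes in $J_0$. For each of the at most $2^n$ choices of $J_0$, condition on those nodes. Summing over the choices gives the bound. $\square$

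*Proof of Theorem 4.1 when $k\le d$.* Taylor's formula gives $\|x\|\le N2^k|x|_{z,k}$ at every $z$. Apply Lemma A.2 to each of the at most $N^M$ spaces $\mathbb R^S+\mathbb Rx^0$ with $|S|=s$, taking
$$n=M,\qquad m=k,\qquad\rho=N^{-16/\varepsilon},\qquad u=\rho^kN^{-4}2^{-k}.$$
Except with probability $(2N)^M(N^5\sqrt\rho)^{\varepsilon M}\le1/N$, inequality (4.1) holds with constant $1/u\le N^{20k/\varepsilon}$. Since $k\le\log_2N\le L$, this is at most $\exp(20L^2)$. $\square$

From now on the nodes have law $\mu$ and $d<k$. Thus $2^d\le N$ and $d\le L$. Put $\delta=\varepsilon/100$.

### A.2. Differential operators that separate coefficients

Let $D_i$ be the diagonal matrix with entries $\alpha_i(\alpha_i+1)$. It represents the operator $-\partial_i(1-z_i^2)\partial_i$. Choose $h_i\in\{1,\dots,N^2\}$ so that $D_0=\sum_ih_iD_i$ has distinct diagonal entries. This is possible because, for a random choice, two given entries coincide with probability at most $N^{-2}$.

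The entries of $D_0,\dots,D_d$ are integers in $[0,N^4]$. By Leibniz's rule,
$$|D_ix|_{z,m}\le N^7|x|_{z,m+2},\qquad0\le i\le d. \tag{A.2}$$

**Lemma A.3.** *Let $D$ be one of the $D_i$, and let $0<\gamma<1/2$. Split $\{0,\dots,N^4\}$ into at most $K$ intervals, and let $\Pi_l$ be the corresponding spectral projections of $D$. Put $g=\lceil CK\log(4N)\log(1/\gamma)\rceil$. There are polynomials $Q,F_l$ of degree at most $g$, with coefficient $\ell_1$ norms at most $N^{O(g)}$, such that*
$$Q(D)\succeq I,\qquad\|F_l(D)Q(D)^{-1}\|\le1,\qquad\|F_l(D)Q(D)^{-1}-\Pi_l\|\le\gamma.$$

*Proof.* Following Newman [12], take the least $n$ with $2\cdot9^{-n}\le\gamma$ and put
$$P(u)=\prod_{0\le j\le\log_2(2N^4)}(2^j+u)^{2n}.$$
For $1\le u\le2N^4$, all ratios $|2^j-u|/(2^j+u)$ are at most $1$, and one of them is at most $1/3$. Hence $P(-u)\le9^{-n}P(u)$.

For a half-integer $\lambda_0$ separating two adjacent intervals, put $u=2(\lambda-\lambda_0)$. On the integers $0\le\lambda\le N^4$, the function $P(u)/(P(u)+P(-u))$ lies in $[0,1]$, has denominator at least $1$, and is within $9^{-n}$ of $\mathbf 1_{\lambda>\lambda_0}$. Let $Q$ be the product of these denominators. Let $F_l/Q$ be the difference of the functions for the two ends of the $l$th interval, using the constants $1$ and $0$ at the extreme ends. $\square$

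The next lemma builds, from derivatives at $z$, a quadratic form that gives almost equal weight to all basis functions. This is what removes the coherence factor.

**Lemma A.4.** *Let $0<\gamma_0<1$ with $\log(1/\gamma_0)\le L^{O(1)}$. There are a diagonal matrix $Q_0\succeq I$, an integer $m_0\le L^{O(1)}$, and positive semidefinite matrices $\Sigma(z)$ such that, for all $z$, $\alpha$ and $x$,*
$$\int\Sigma\,d\mu=I,\qquad|\Sigma(z)_{\alpha\alpha}-1|\le\delta,$$
$$\|\Sigma(z)^{1/2}Q_0x\|\le e^{L^{O(1)}}|x|_{z,m_0}+\gamma_0\|Q_0x\|. \tag{A.3}$$

*Proof.* In one variable, write $z=\cos\theta$. The density of $\Phi_n^2\,dw$ with respect to $d\mu=d\theta/\pi$ is
$$\frac\pi2\Phi_n(\cos\theta)^2\sin\theta=1+\sin((2n+1)\theta)+O\Big(\min\Big\{1,\frac1{(n+1)\sin\theta}\Big\}\Big),$$
by [15, Theorems 7.3.3 and 8.21.13]. Its mean over an interval of length $h$ is therefore $1+O(((n+1)h)^{-1/2})$. Its mean over $[0,\pi]$ is exactly $1$.

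Put $\omega=c(\delta/d)^2$. For an integer $\kappa\ge0$, divide $[0,\pi]$ into $\max(1,\lfloor\omega2^\kappa\rfloor)$ equal cells, of length $h$. Let $2^\kappa\le n+1<2^{\kappa+1}$. Then $nh\le4\pi/\omega$, and if $c$ is small, the mean over each cell is within $\delta/(2d)$ of $1$.

For $\kappa\in\mathbb N_0^d$, let $\Pi_\kappa$ project onto the indices with $2^{\kappa_i}\le\alpha_i+1<2^{\kappa_i+1}$ for all $i$. At most $N$ of these projections are nonzero. Let $I_\kappa(z)$ be the product cell containing $z$, and define
$$y^T\Sigma(z)y=\sum_\kappa\frac1{\mu(I_\kappa(z))}\int_{I_\kappa(z)}p_{\Pi_\kappa y}^2\,dw.$$
The first two assertions follow from orthonormality and the estimate on cell means. Since $dw/d\mu\le(\pi/2)^d\le N$, we also have
$$\|\Sigma(z)^{1/2}y\|\le N\max_\kappa\sup_{I_\kappa(z)}|p_{\Pi_\kappa y}|.$$

Let $z=\cos\theta$ and $\cos\theta'\in I_\kappa(z)$, coordinatewise. The function $t\mapsto p_{\Pi_\kappa y}(\cos(\theta+t(\theta'-\theta)))$ has exponential type at most $4\pi d/\omega$ and is bounded on $\mathbb R$ by $N^2\|y\|$. By Bernstein's inequality, its Taylor remainder of order $m_1$ at $t=1$ is at most $(4\pi d/\omega)^{m_1}N^2\|y\|/m_1!$. The chain rule bounds its Taylor coefficients by derivatives at $z$. So there are $m_1\le L^{O(1)}$ and $1\le G_1\le e^{L^{O(1)}}$ with
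$$\|\Sigma(z)^{1/2}y\|\le G_1\max_\kappa|\Pi_\kappa y|_{z,m_1}+\tfrac12\gamma_0\|y\|.$$

Apply Lemma A.3 to each of $D_1,\dots,D_d$, with the intervals given by the dyadic ranges above and with $\gamma=\gamma_0/(2dG_1N^{2m_1+2})$. Set $Q_0=\prod_iQ(D_i)$ and $F_\kappa=\prod_iF_{\kappa_i}(D_i)$. Then $\|F_\kappa Q_0^{-1}-\Pi_\kappa\|\le d\gamma$. For $y=Q_0x$, (A.1) gives
$$G_1|\Pi_\kappa y|_{z,m_1}\le G_1|F_\kappa x|_{z,m_1}+\tfrac12\gamma_0\|y\|.$$
Now (A.2) yields (A.3) with $m_0=m_1+2dg$. $\square$

**Lemma A.5.** *There are integers $n_1,K,m_0\le L^{O(1)}$, with $K\ge6/\delta$, and a diagonal matrix $Q_0\succeq I$ with the following property. Put $s'=\lceil6M/K\rceil$. With probability at least $1-1/(2N)$, there are matrices $B_1,\dots,B_M\in\mathbb R^{n_1\times N}$ such that:*

1. *every column of every $B_j$ has squared norm at most $1+6\delta$;*
2. *$\sum_j\|B_jy\|^2\ge(1-5\delta)M\|y\|^2$ for all $s'$-sparse $y$;*
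3. *$\|B_jQ_0x\|\le e^{L^{O(1)}}|x|_{z^j,m_0}$ for all $x$ and $j$.*

*Proof.* Take $n_1=\lceil C\delta^{-2}\log(4N)\rceil$ and apply Lemma A.4 with $\gamma_0=\delta/(2\sqrt{Nn_1})$. Let $W_j$ be independent $n_1\times N$ matrices with independent $\mathcal N(0,1/n_1)$ entries, and put $\tilde B_j=W_j\Sigma(z^j)^{1/2}$. By chi-squared concentration, except with probability $1/(6N)$, all columns of all $\tilde B_j$ have squared norm in $[1-3\delta,1+3\delta]$, and all $\|W_j\|\le2\sqrt N$.

We claim that, except with a further probability $1/(3N)$,
$$\sum_j\|\tilde B_jy\|^2\ge(1-3\delta)M\|y\|^2\qquad\text{for all }s'\text{-sparse }y. \tag{A.4}$$
If $s'=1$, this follows from the column norms. Otherwise $s'\le12M/K$. For each fixed row index, the rows of $\sqrt{n_1}\tilde B_1,\dots,\sqrt{n_1}\tilde B_M$ are independent copies of a vector $\phi$ with $\mathbb E\phi\phi^T=I$. The entries of $\phi$ are conditionally Gaussian with variance at most $2$.

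To apply Theorem 3.2, we modify $\phi$ on a rare event. Put $\xi=1/(12N^2n_1)$. Choose $2\le H\le L^{O(1)}$ so that $\mathbb P(\|\phi\|_\infty>H)\le\xi$ and the matrix $\Delta=\mathbb E[\phi\phi^T\mathbf 1_{\|\phi\|_\infty>H}]$ has norm at most $\xi/N$. Using an independent coin, let $\phi'=\phi\mathbf 1_{\|\phi\|_\infty\le H}$ with probability $1-\xi$. Otherwise let $\phi'$ be $(I+(\xi^{-1}-1)\Delta)^{1/2}$ applied to a vector of independent random signs. Then
$$\mathbb E\phi'\phi'^T=I,\qquad\|\phi'\|_\infty\le H,\qquad\mathbb P(\phi'\ne\phi)\le2\xi.$$
So no row is modified, except with probability $1/(6N)$. For a sufficiently large $K\le L^{O(1)}$, Theorem 3.2 applies to each row index with failure probability $\xi$. Averaging over the row indices gives (A.4).

By (A.3), each row of $\tilde B_j$, as a functional of $y$, is dominated by the sum of the seminorms $e^{L^{O(1)}}|Q_0^{-1}y|_{z^j,m_0}$ and $2\sqrt N\gamma_0\|y\|$. By the Hahn–Banach theorem, it is a sum of two functionals, each dominated by one of them. Let $B_j$ consist of the first summands. Then property 3 holds and $\|B_j-\tilde B_j\|\le\delta$, which gives properties 1 and 2. $\square$

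### A.3. A dimension bound

**Proposition A.6.** *There are deterministic $m,n_0\le L^{O(1)}$ and $G\le e^{L^{O(1)}}$ with the following property. On the event of Lemma A.5 there is a linear map $T=(T_1,\dots,T_M):\mathbb R^N\to(\mathbb R^{n_0})^M$ such that:*

*(i) $\|T\|\le1$, and $\|T_jx\|\le M^{-1/2}|x|_{z^j,m}$ for all $x$ and $j$.*

*(ii) $\|Tx\|\ge\|x\|/G$ for all $6M$-sparse $x$.*

*(iii) For $J\subset\{1,\dots,M\}$, let $Y_J$ consist of the vectors whose blocks outside $J$ vanish. If $|S|\le s$ and $V\subset\mathbb R^S+\mathbb Rx^0$ is a subspace on which $\operatorname{dist}(Tx,Y_J)\le\|x\|/G$, then $\dim V\le(1-\varepsilon/2)|J|$.*

*Proof.* Let $g$ be the degree bound of Lemma A.3 for $K$ intervals and $\gamma=(\delta/(16NK))^{1/2}$. Define
$$T_jx=c_0\,(B_jQ_0D_0^ix)_{0\le i\le g},\qquad n_0=n_1(g+1),\qquad m=m_0+2g.$$
By (A.1), (A.2) and Lemma A.5, (i) holds for some $c_0\ge e^{-L^{O(1)}}$.

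Let $F\subset\Lambda$ with $|F|\le6M$. Since $D_0$ has distinct entries, we can choose at most $K$ intervals, each containing the entries of at most $s'$ indices of $F$. Take $Q,F_l,\Pi_l$ from Lemma A.3. For $x\in\mathbb R^F$, put $y=Q(D_0)Q_0x$. Then $y$ has the same support as $x$, and $\|y\|\ge\|x\|$. Since $\|B_j\|\le2\sqrt N$,
$$\|B_j\Pi_ly\|\le\|B_jQ_0F_l(D_0)x\|+2\sqrt N\gamma\|y\|\le e^{L^{O(1)}}\|T_jx\|+\tfrac12\sqrt{\delta/K}\,\|y\|.$$
Suppose that $\operatorname{dist}(Tx,Y_J)\le\|x\|/G$. For a sufficiently large $G\le e^{L^{O(1)}}$, the right side is at most $\sqrt{\delta/K}\,\|y\|$ whenever $j\notin J$. Each $\Pi_ly$ is $s'$-sparse, so property 2 of Lemma A.5 gives
$$\sum_{j\in J}\sum_l\|B_j\Pi_ly\|^2\ge(1-6\delta)M\|y\|^2. \tag{A.5}$$
The case $J=\emptyset$ proves (ii).

For (iii), assume $V\ne\{0\}$ and take $F=S\cup\operatorname{supp}x^0$. The left side of (A.5) is at most $(1+6\delta)s'|J|\,\|y\|^2$. Hence
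$$(1-6\delta)M\le(1+6\delta)s'|J|.$$
As a quadratic form in $y\in\mathbb R^S$, the left side has trace at most $(1+6\delta)s|J|$. Inequality (A.5) holds on the image of $V\cap\mathbb R^S$, which is a subspace of $\mathbb R^S$ of dimension at least $\dim V-1$. Hence
$$(1-6\delta)M(\dim V-1)\le(1+6\delta)s|J|.$$
Add the two inequalities and use $s+s'\le s+1+\delta M\le(1-\varepsilon+\delta)M$. This gives
$$\dim V\le\frac{1+6\delta}{1-6\delta}(1-\varepsilon+\delta)|J|\le(1-\varepsilon/2)|J|.\qquad\square$$

Properties (ii) and (iii) persist when $G$ increases. We assume from now on that $G\ge10N^{2m+2}$.

### A.4. A covering lemma

When $J$ is small, there are too many supports for a union bound. A net of accuracy $\tau$ is also too large, because its size is a power of $1/\tau$. Lemma A.8 replaces the net by a much smaller family of subspaces. Write $S_u(x)=\{\alpha:|x_\alpha|>u\}$.

**Lemma A.7.** *Let $V\subset\mathbb R^N$ be a subspace of dimension at most $n$, and let $u>0$. There is a family of at most $(3N)^n$ sets such that every $x$ with $\operatorname{dist}(x,V)\le u$ satisfies $S_{2u}(x)\subset S\subset\operatorname{supp}x$ for some member $S$.*

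*Proof.* Take the sets $S_u(v)$, $v\in V$. They are determined by which of $2N$ affine functions on $V$ are positive. So there are at most $\sum_{i\le n}\binom{2N}{i}\le(3N)^n$ of them. Given $x$, use the point $v\in V$ nearest to $x$. $\square$

**Lemma A.8.** *Let $1\le r\le2N$ and $G\ge10N^2$. Let $T$ be a linear map from $\mathbb R^N$ to a Euclidean space, with $\|T\|\le1$ and $\|Tx\|\ge\|x\|/G$ for all $3r$-sparse $x$. Let $Y$ be a subspace of the target space, of dimension $n\ge1$. Let $R\ge G^6$ and $\tau=R^{-q}$ for an integer $q\ge1$. Then*
$$X=\{x:\|x\|_0\le r,\ \|x\|\le1,\ \operatorname{dist}(Tx,Y)\le\tau\}$$
*lies within distance $G^8\tau$ of a union of at most $(3N)^{3nq}R^{9n}$ subspaces of dimension at most $n$.*

*Proof. Step 1: from a set of indices to a subspace.* For $|F|\le2r$, let $T_F$ be the restriction of $T$ to $\mathbb R^F$. Its pseudoinverse satisfies $\|T_F^+\|\le G$. Put $V_F=T_F^+Y$. If $x\in X$, $u\ge\tau$ and $S_u(x)\subset F$, then $\|x-x_F\|\le\sqrt Nu$ and $\operatorname{dist}(Tx_F,Y)\le2\sqrt Nu$. Therefore
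$$\operatorname{dist}(x,V_F)\le G^2u. \tag{A.6}$$

*Step 2: locating a few new entries.* Fix a set $S$ with $|S|\le r$, a level $u\ge\tau$, and an integer $1\le t\le r$. Let $X'$ consist of those $x\in X$ for which
$$S_{R^2u}(x)\subset S\quad\text{and}\quad|S_u(x)\setminus S|\le r/t.$$
We claim that there are at most $2N(3R^2)^{n/t}$ sets $F$, each of size at most $2r$, such that every $x\in X'$ has $S_{G^3u}(x)\subset F$ for one of them. The idea is to describe $t$ vectors at once by describing one linear combination of them.

For $x\in X'$, let $\bar x$ be its restriction to $S_u(x)\setminus S$. Let $Z$ be the set of sums $y=\sum_{l=1}^t\theta_l\bar x^l$ with $x^l\in X'$ and $|\theta_l|\le1$. These sums are $r$-sparse and vanish on $S$. Let $\Pi$ be the orthogonal projection onto $(T\mathbb R^S)^\perp$. For $y,y'\in Z$,
$$\|\Pi T(y-y')\|=\min_{v\in\mathbb R^S}\|T(y-y'-v)\|\ge\|y-y'\|/G.$$

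Each $\Pi Ty$ is within $2t\sqrt Nu\le Gu$ of the ball of radius $GR^2u$ in $\Pi Y$. That ball is covered by at most $(3R^2)^n$ balls of radius $Gu$. So $Z$ splits into at most $(3R^2)^n$ classes of diameter at most $4G^2u$. Choose $y^*$ in each class and put $F=S\cup\operatorname{supp}y^*$. Then $F$ contains $S_{4G^2u}(y)$ for every $y$ in the class.

Given $x^1,\dots,x^t\in X'$, choose $\theta$ uniformly in $[-1,1]^t$. For each $\alpha$, the inequality $|y_\alpha|\ge\max_l|\bar x^l_\alpha|/(2N)$ fails with probability at most $1/(2N)$. So for some $\theta$ it holds for all $\alpha$. Since $G\ge8N$, the sets $S_{G^3u}(x^1),\dots,S_{G^3u}(x^t)$ then lie in a common $F$.

Counting $t$-tuples now shows the following. In any nonempty collection of the sets $S_{G^3u}(x)$, $x\in X'$, a fraction at least $(3R^2)^{-n/t}$ lie in a single $F$. There are at most $2^N$ such sets. Greedy selection therefore covers all of them with at most $2N(3R^2)^{n/t}$ sets $F$. This proves the claim.

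*Step 3: iteration.* For $x\in X$, we construct sets $S^0=\emptyset,S^1,\dots,S^q$ with
$$S_{G^6R^{-i}}(x)\subset S^i\subset\operatorname{supp}x.$$
Given $S^{i-1}$, put $u=R^{-i}$ and $r_i=|S_u(x)\setminus S^{i-1}|$. Since $R\ge G^6$, we have $S_{R^2u}(x)\subset S^{i-1}$. The entries counted by $r_i$ thus have modulus in $(R^{-i},R^{2-i}]$, so $\sum_ir_i\le2r$.

If $r_i=0$, take $S^i=S^{i-1}$. Otherwise, apply Step 2 with $S=S^{i-1}$ and $t_i=\lfloor r/r_i\rfloor$ to get a set $F$. By (A.6), $\operatorname{dist}(x,V_F)\le G^5u$. Lemma A.7 then supplies $S^i$.

At step $i$ there are at most $3N$ choices of $r_i$, at most $2N(3R^2)^{n/t_i}$ choices of $F$, and at most $(3N)^n$ choices of $S^i$. Moreover,
$$\sum_{i:\,r_i>0}\frac1{t_i}\le\frac2r\sum_ir_i\le4.$$
So $S^q$ takes at most $(3N)^{3nq}(3R^2)^{4n}\le(3N)^{3nq}R^{9n}$ values. Finally, (A.6) gives $\operatorname{dist}(x,V_{S^q})\le G^8\tau$. $\square$

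### A.5. End of the proof

Take $m,n_0,G$ from Proposition A.6. Define, in this order,
$$i_*=\lceil4L\rceil,\qquad h_0=\lceil100n_0/\varepsilon\rceil,\qquad h=mh_0+1,$$
$$R=\max\{G^{12},(3N)^{5h(i_*+1)}\},\qquad\rho=R^{-h_0},\qquad\tau_i=R^{-hi}.$$
Then $1/\tau_{i_*+1}\le\exp(L^{O(1)})$. We prove (4.1) with this constant.

For nonempty $J$ and $1\le i\le i_*$, let $X(J,i)$ be the set of unit vectors $x=y+tx^0$, $\|y\|_0\le s$, such that $|x|_{z^j,m}\le\tau_{i+1}$ for all $j\notin J$. This set depends only on the nodes outside $J$.

**Claim.** *On the event of Lemma A.5, each $X(J,i)$ lies within distance $G^{10}\tau_{i+1}$ of a union of at most $R^{10n_0|J|}$ subspaces, each of dimension at most $(1-\varepsilon/2)|J|$.*

Write $\tau=\tau_{i+1}$, $n=n_0|J|$ and $q=h(i+1)$. Every $x\in X(J,i)$ is $2M$-sparse and satisfies $\operatorname{dist}(Tx,Y_J)\le\tau$. By Lemma A.8 with $r=2M$, it is within $G^8\tau$ of one of at most $(3N)^{3nq}R^{9n}$ subspaces $V'$ of dimension at most $n$.

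Then $y$ is within $G^8\tau$ of $V'+\mathbb Rx^0$. By Lemma A.7, one of at most $(3N)^{n+1}$ sets $S$ satisfies $S\subset\operatorname{supp}y$ and $\|y-y_S\|\le2\sqrt NG^8\tau$. In particular, $|S|\le s$. The vector $x'=y_S+tx^0$ satisfies $\operatorname{dist}(Tx',Y_J)\le3\sqrt NG^8\tau$.

Restrict $(T_j)_{j\notin J}$ to $\mathbb R^S+\mathbb Rx^0$. Let $V$ be spanned by its right singular vectors with singular value at most $1/G$, including its kernel. Then $\operatorname{dist}(x',V)\le3\sqrt NG^9\tau$, so $\operatorname{dist}(x,V)\le G^{10}\tau$. Proposition A.6(iii) bounds $\dim V$. The number of these subspaces is at most $(3N)^{5nq}R^{9n}\le R^{10n}$. This proves the claim.

Now suppose that the event of Lemma A.5 holds, and that a unit vector $x=y+tx^0$ with $\|y\|_0\le s$ satisfies $|p_x(z^j)|\le\tau_{i_*+1}$ for all $j$. The sets
$$J_i=\{j:|x|_{z^j,m}>\tau_i\}$$
increase with $i$, and $J_1\ne\emptyset$ by Proposition A.6(i) and (ii). Since $(1-\varepsilon/4)^{-i_*}>M$, some $1\le i\le i_*$ has $|J_i|\ge(1-\varepsilon/4)|J_{i+1}|$. Put $J'=J_i$, $J=J_{i+1}$ and $\tau=\tau_{i+1}$. Then $x\in X(J,i)$.

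Take any cover of $X(J,i)$ as in the claim, and let $v$ be the orthogonal projection of $x$ onto the nearest member $V$. Then $\|v\|\le1$, and (A.1) gives $|x-v|_{z,m}\le G^{11}\tau$ at every $z$. With $u=2G^{11}\tau$, we obtain
$$|p_v(z^j)|\le u\quad\text{and}\quad|v|_{z^j,m}>\tfrac12R^h\tau\ge N^2\rho^{-m}u\qquad\text{for all }j\in J'. \tag{A.7}$$
Also $|J'|-\dim V\ge\varepsilon|J|/4$.

It remains to bound the probability of this situation. Fix $i$ and $J'\subset J$, and condition only on the nodes outside $J$. These determine $X(J,i)$. If this set has no cover as in the claim, the event of Lemma A.5 fails. Otherwise, fix one such cover. The nodes in $J'$ are still independent with law $\mu$.

Since $N^5\sqrt\rho\le R^{-48n_0/\varepsilon}$, Lemma A.2 shows that a given member $V$ contains a vector $v$ with $\|v\|\le1$ satisfying (A.7) with probability at most $2^{|J|}R^{-12n_0|J|}$. Sum over $V$, $J'$, $J$ and $i$, writing $j=|J|$. Because $R\ge4Mi_*$ and $R\ge4N$, the total is at most
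$$i_*\sum_{j\ge1}(4M)^jR^{-2n_0j}\le\sum_{j\ge1}R^{-j}\le\frac1{2N}.$$
Adding the failure probability of Lemma A.5 completes the proof of Theorem 4.1. $\square$
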